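# UNIQUENESS IN SINGLE-VIEW TOMOGRAPHY OF PIECEWISE SMOOTH BINARY AXIALLY SYMMETRIC OBJECTS WITH UNKNOWN AXIS AND DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider one parallel-beam radiograph of a binary axially symmetric object whose axis and density are both unknown. The object has a piecewise $C^2$ profile and its axis is not parallel to the rays. We prove that, unless the object is a finite signed sum of spheroids, the radiograph determines its axis, its density and its shape, up to translation along the rays and reflection in the detector plane. The competing object may be any bounded homogeneous solid of revolution of finite perimeter. It has to be piecewise $C^2$ only when the two axes have perpendicular projections. We deduce that the relaxation method of Bergounioux and Srour, with the inclination and the density as additional unknowns in a compact set, recovers such an object when the noise and the parameters vanish at suitable rates.

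**Key words:** *binary tomography, Abel transform, unknown axis, uniqueness, relaxation*

**Mathematics Subject Classification:** *44A12, 49N45, 53A05*

---

## 1 Introduction

This paper deals with the inverse problem that underlies the relaxation method of Bergounioux and Srour [3]. A homogeneous solid of revolution is radiographed once. In [3] its axis is orthogonal to the rays and its density is given. We ask whether the radiograph already contains this information. The problem is

$$(\mathcal P)\qquad \text{find an object } f \text{ and its axis such that } Hf=g,$$

where

1. the points of $\mathbb R^3$ are written $X=(x,y,z)$, the rays are parallel to the $z$-axis, and the radiograph is
$$Hf(x,y)=\int_{\mathbb R}f(x,y,z)\,dz;$$
2. an *object* is a function $f=c\,1_E$, where $c>0$ and $E$ is a bounded set of positive volume and finite perimeter, invariant under the rotations about some line, its *axis*;
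3. the *profile* of an axially symmetric function $f$ is the function $u$ such that $f(X)=u(\zeta,r)$, where $\zeta$ is the abscissa along the axis and $r$ the distance to it.

Functions that agree almost everywhere are identified. An object is *regular* if its profile is locally constant off a finite union $\Gamma$ of compact embedded $C^2$ arcs and jumps across each of them. The arcs meet each other and the axis at end points only. Cavities, several components, edges, cusps, tips and flat faces are all allowed.

The maps $(x,y,z)\mapsto(x,y,\pm z+z_0)$ do not change the radiograph. We call them *equivalences*. A *spheroid* is a solid ellipsoid of revolution, possibly a ball. An object is *spheroidal* if it is a finite linear combination of characteristic functions of spheroids that share its axis. Its boundary then consists of finitely many complete ellipsoids.

When the axis is known and orthogonal to the rays, $H$ is an Abel transform (see Hanson [7]). Binary objects in this geometry are treated in [1, 3, 4]. Oblique axes have been studied in astronomy by Rybicki [12], Gerhard and Binney [6], and Kochanek and Rybicki [9], who take the inclination as given. For general densities it cannot be recovered: radial bumps centred on an axis can be slid along the rays onto any other axis with the same projection. The outline of a solid does not determine the inclination either (see Wong, Mendonça and Cipolla [16]). It is also classical that different spheroids, even a prolate and an oblate one, can have the same image (see Sereno [14]).

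We show that for regular binary objects there is no other source of ambiguity. *A regular object that is not spheroidal, and whose axis is not parallel to the rays, is the only solution of $(\mathcal P)$ up to equivalence* (Theorem 4.4). There is one restriction: a competitor whose projected axis is perpendicular to that of the object must be regular too. We know of no earlier result that identifies the axis and the density of a general solid of revolution from one radiograph.

The proof starts from the known fact that the behaviour of a Radon transform at a tangent plane encodes the jump and the curvature (see Ramm and Zaslavsky [11]). We use it to show that the outermost surface of an ambiguous object is a quadric, and we remove these quadrics one at a time. There are three difficulties. An oblique view has no ray tangent to the parts of the boundary whose normal is close to the axis. The competitor may have no smooth boundary piece at all. Finally, when the axes have different projections, the leading term at the outline gives only a differential equation, which has solutions other than conics.

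Section 2 describes what can be read at the outline, and Section 3 compares different axes locally. Uniqueness is proved in Section 4. In Section 5 we apply it to the relaxed problem of [3] and pass to the limit in the relaxation parameter, which could not be done in the $H^1$ framework of that paper.

## 2 The Outline of a Radiograph

Consider an axis that is not parallel to the rays and whose projection contains the origin. An equivalence brings it to *normal position*: it passes through the origin with direction

$$n=(s\cos\beta,\ s\sin\beta,\ k),\qquad s>0,\quad k\ge0,\quad s^2+k^2=1 .$$

We put $\zeta=X\cdot n$ and measure the inclination by $\kappa=k^2/s^2$. The setting of [3] is $\kappa=0$. Formulas are written for $\beta=0$. In general one replaces $\theta$ by $\theta-\beta$.

Let $\omega_\theta=(\cos\theta,\sin\theta,0)$. The maximum of $X\cdot\omega_\theta$ on the circle with coordinates $P=(\zeta,r)$ is the *height* $e(\theta)\cdot P$, where

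$$e(\theta)=(\mu,\nu),\qquad \mu=s\cos\theta,\qquad \nu=\sqrt{1-\mu^2}.$$

Throughout, $I$ is an open interval on which $\sin\theta\ne0$. There $\nu>0$ and $e'(\theta)\neq0$.

### 2.1 A General Support Theorem

**Theorem 2.1.** *Let $F\in L^1(\mathbb R^3)$ have compact support, and let $\mathcal O\subset S^2\times\mathbb R$ be open, connected and unbounded. If the integral of $F$ over the plane $X\cdot\omega=p$ vanishes for almost every $(\omega,p)\in\mathcal O$, then $F=0$ on the union of the planes of $\mathcal O$.*

*Proof.* See [5, 15]. □

We shall need unbounded supports. A locally bounded, axially symmetric function $F$ is *admissible* if the set

$$\{X\in\operatorname{supp}F:\ X\cdot\omega_\theta\ge p\ \text{ for some }\theta\in J\}$$

is bounded for every $p\in\mathbb R$ and every compact $J\subset I$. Its support function is

$$h_F(\theta)=\sup\{X\cdot\omega_\theta:\ X\in\operatorname{supp}F\},\qquad\theta\in I .$$

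**Lemma 2.2.** *If $F$ is admissible, then $h_F$ is the support function of $\operatorname{supp}HF$ on $I$. In particular, $HF=0$ implies $F=0$.*

*Proof.* Let $h^*$ be the support function of $\operatorname{supp}HF$. As $h^*\le h_F<\infty$, it is continuous on $I$ or identically $-\infty$. Let $p_0>h^*(\theta_0)$. For $\theta$ near $\theta_0$ and $p>p_0$, the integral of $F$ over the plane $X\cdot\omega_\theta=p$ is a line integral of $HF$, so it vanishes.

Rotating these $\omega_\theta$ about the axis gives a neighbourhood of $\omega_{\theta_0}$ in $S^2$. The corresponding planes meet $\operatorname{supp}F$ in a bounded set. Theorem 2.1, applied to a truncation of $F$, gives $h_F(\theta_0)\le p_0$. □

### 2.2 Caps and Corners

Let $F\neq0$ be admissible and $h=h_F$. A *top point* is a point of the support of the profile whose height is $h(\theta)$. It is unique wherever $h$ is differentiable, hence for all but countably many $\theta$.

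Assume that $h\in C^2(I)$, and set

$$R=h+h'',\qquad R_2=h+h'\cot\theta,\qquad R_1=R+\kappa\,\frac{R-R_2}{\sin^2\theta}.\tag{2.1}$$

Writing $h(\theta)=\hat h(\mu)$, we have $R_2=\hat h-\mu\hat h'$ and $R_1=R_2+(1-\mu^2)\hat h''$. So $R_1$ and $R_2$ are the principal radii of curvature of the convex hull of $\operatorname{supp}F$. The top point has $r=\nu R_2$, and it moves with speed $R_1\ge0$ with respect to the angle of $e(\theta)$.

We use the following terms.

- $F$ has a *cap* with jump $\gamma\ne0$ if $R_1,R_2>0$ on $I$ and, near the arc described by the top point, the profile equals $\gamma$ below the arc and $0$ above it.
- $F$ has a *corner* if the top point does not depend on $\theta\in I$. Then $R_1=0$.
- $F$ is *stepped* if it is admissible, locally of bounded variation and takes finitely many values.

If $F$ is stepped, then for almost every $\zeta$ the function $u(\zeta,\cdot)$ is a step function with locally finitely many jumps in $(0,\infty)$. This follows by slicing [2, Section 3.11].

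Whenever the limit exists, we put

$$m(\theta)=\lim_{\varepsilon\to0}\ \varepsilon^{-2}\int_{X\cdot\omega_\theta>h(\theta)-\varepsilon}F\,dX .$$

By Lemma 2.2, both $h$ and $m$ depend only on $HF$.

**Lemma 2.3.** *Assume that $h\in C^2(I)$.*

1. *If $R_1(\theta)=0$, then $m(\theta)=0$.*
2. *If $F$ has a cap with jump $\gamma$, then $m=\pi\gamma\sqrt{R_1R_2}$.*
3. *If $F$ is stepped and $R_1,R_2>0$, then $m=\pi\tau(\theta)\sqrt{R_1R_2}$ for almost every $\theta$, where $\tau(\theta)$ is a value of $F$.*

*Proof.* The circles of the convex hull meet the half-space of integration in arcs of length $O(\sqrt\varepsilon)$. If $R_1(\theta)=0$, the circles that meet it fill a plane region of depth $\varepsilon$ and width $o(\sqrt\varepsilon)$. This proves 1.

If $R_1,R_2>0$, the hull is bounded by a $C^2$ surface, and the half-space cuts from it a volume $\pi\sqrt{R_1R_2}\,\varepsilon^2(1+o(1))$. This proves 2.

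For 3, write the arc as $r=r(\zeta)$. Almost every $\zeta$ belongs to one of the countably many sets

$$Z_{\tau,j}=\{\zeta:\ u(\zeta,\cdot)=\tau\text{ on }(r(\zeta)-1/j,\ r(\zeta))\}.$$

So, for almost every $\theta$, the abscissa of the top point is a density point of some $Z_{\tau,j}$. The abscissae involved in the integral fill an interval of length $O(\sqrt\varepsilon)$. Those outside $Z_{\tau,j}$ have measure $o(\sqrt\varepsilon)$ and account for a volume $o(\varepsilon^2)$. On the rest of the volume, $F=\tau$. □

### 2.3 Quadrics

Assume that $I\subset(0,\pi/2)$ and $R_1,R_2>0$. Then $R>0$ by (2.1). The *outline* is the convex arc of the detector plane with support function $h$. It satisfies $y=R_2\sin\theta>0$, and we write it as $y^2=\Phi(x)$. From $y_x=-\cot\theta$ and $y_{xx}=-1/(R\sin^3\theta)$ we get

$$R_1=RW,\qquad W:=1+\kappa\left(1+\tfrac12\Phi''\right).\tag{2.2}$$

For a cap this gives

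$$\frac{m^2}{\pi^2RR_2}=\gamma^2+\gamma^2\kappa\left(1+\tfrac12\Phi''\right).\tag{2.3}$$

Once the projected axis is known, everything in (2.3) except $\gamma$ and $\kappa$ is read on the radiograph. So (2.3) gives $|\gamma|$ and $\kappa$ explicitly, unless $\Phi''$ is constant.

A *convex quadric* is a convex solid of revolution bounded by an ellipsoid, a paraboloid or one sheet of a two-sheeted hyperboloid. Its *meridian* is its boundary curve in the half-plane $r\ge0$.

**Lemma 2.4.** *Assume that $\Phi(x)=b_0+2b_1x-qx^2$, so that $W=1+\kappa(1-q)>0$. There is a convex quadric $Q$ about the axis such that $1_Q$ is admissible, has support function $h$, and*

$$H1_Q=2\sqrt W\,\sqrt{\Phi(x)-y^2}$$

*on the convex region bounded by the branch of the conic that contains the outline. Elsewhere $H1_Q=0$.*

*Proof.* Put $\xi=\zeta/s=x+\sqrt\kappa\,z$. Completing the square in $z$ shows that the axially symmetric set

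$$|X|^2\le b_0+\frac{(1-q)\xi^2+2b_1\xi-\kappa b_1^2}{W}$$

is the set $y^2+(z-z_0(x))^2/W\le\Phi(x)$, with $z_0$ affine. Let $Q$ be its component over the outline. Since $\sqrt\Phi$ is strictly concave, $Q$ is a convex quadric. The function $X\cdot\omega_\theta$ has a single maximum point on $Q$ for each $\theta\in I$, so $1_Q$ is admissible. The formula for $H1_Q$ follows at once. □

## 3 Local Comparison of Different Axes

In this section $I\subset(0,\pi/2)$. The functions $F$ and $\tilde F$ are admissible, their axes are in normal position, and $HF=H\tilde F\neq0$. Thus they have the same $h$ and the same $m$. A tilde marks the quantities attached to $\tilde F$.

### 3.1 Axes with the Same Projection

Here we assume that $\beta=\tilde\beta=0$, that $\kappa\ne\tilde\kappa$ and that $\tilde F$ is stepped. Note that $\tilde R_2=R_2$.

**Lemma 3.1.** *If $F$ has a cap, then $\tilde R_1>0$ and $\Phi''$ is constant.*

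*Proof.* As $m\neq0$, Lemma 2.3 gives $\tilde R_1>0$. The continuous function $m/(\pi(\tilde R_1R_2)^{1/2})$ takes its values almost everywhere in a finite set, so it is a constant $\tau$. By (2.2),

$$\gamma^2-\tau^2+(\gamma^2\kappa-\tau^2\tilde\kappa)\left(1+\tfrac12\Phi''\right)=0 .$$

If $\gamma^2\kappa=\tau^2\tilde\kappa$, we would get $\gamma^2=\tau^2$ and $\kappa=\tilde\kappa$. Hence $\Phi''$ is constant. □

The next lemma is needed because $\tilde F$ could imitate an edge of $F$ by a cloud of small components, which $m$ does not detect.

**Lemma 3.2.** *Let $P_0$ be a point off the axis. Assume that near $P_0$ the profile of $F$ is locally constant off finitely many $C^1$ arcs issuing from $P_0$. Then $F$ does not have a corner at $P_0$.*

*Proof.* Suppose that it does. From $R_1=0$ and $R_2>0$ we get $R<R_2$. Since

$$0\le\tilde R_1=(\tilde\kappa-\kappa)\frac{R-R_2}{\sin^2\theta},$$

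we have $\tilde\kappa<\kappa$. Set $a=\sqrt{\kappa-\tilde\kappa}$.

We use $(\xi,w)=(\zeta/s,\ \zeta^2+r^2)$ as coordinates for each profile. They are smooth coordinates off the axis. Thus

$$F(X)=v(x+\sqrt\kappa\,z,|X|^2),\qquad \tilde F(X)=\tilde v(x+\sqrt{\tilde\kappa}\,z,|X|^2).$$

For $\xi=x+\sqrt{\tilde\kappa}\,z$ and $w=|X|^2$, define

$$G(X)=\int_{\mathbb R}v(\xi+at,\ w+t^2)\,dt,\qquad \tilde G(X)=\int_{\mathbb R}\tilde v(\xi,\ w+t^2)\,dt .$$

Both functions are symmetric about the axis of $\tilde F$. We first show that they are equal.

Let $(z,t)\mapsto(z_1,t_1)$ be the rotation such that $\sqrt\kappa\,z_1=\sqrt{\tilde\kappa}\,z+at$. The integrand of $G$ is $F(Y)$, where $Y=(x,(y^2+t_1^2)^{1/2},z_1)$. We have

$$Y\cdot\omega_\theta\ge X\cdot\omega_\theta,\qquad |Y|^2=|X|^2+t^2.\tag{3.1}$$

So $G$ is admissible and

$$HG(x,y)=\int_{\mathbb R}HF\big(x,(y^2+t_1^2)^{1/2}\big)\,dt_1 .$$

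The same holds for $\tilde G$ and $\tilde F$, with no rotation. Hence $HG=H\tilde G$, and Lemma 2.2 gives $G=\tilde G$.

Choose $\theta\in I$ such that no arc issuing from $P_0$ is orthogonal to $e(\theta)$ at $P_0$. Let $(\xi_1,w_1)$ be the top point of $\tilde v$. It is off the axis because $R_2>0$. By (3.1), the parabola $t\mapsto(\xi_1+at,w_1+t^2)$ stays at height at least $h(\theta)$. It can meet $\operatorname{supp}v$ only at $P_0$. If it does, it is tangent there to the level line of the height, hence transversal to all the arcs.

Consequently, for $(\xi,w)$ near $(\xi_1,w_1)$, the integrand of $G$ is bounded, has bounded support in $t$, and is locally constant off finitely many curves $t=t_j(\xi,w)$ with bounded slopes. So $G$ is Lipschitz in $w$ near $(\xi_1,w_1)$.

On the other hand, $(\xi_1,w_1)$ belongs to $\operatorname{supp}\tilde v$, and this support lies below the level line through that point. So, for a set of values $\xi$ of positive measure, as close to $\xi_1$ as we wish, $\tilde v(\xi,\cdot)$ is a step function whose last jump $w_*$ is close to $w_1$. Near $w_*$ we have $\tilde G=2\tau(w_*-w)_+^{1/2}$ with $\tau\neq0$. This function is not Lipschitz, a contradiction. □

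### 3.2 Axes with Perpendicular Projections

**Lemma 3.3.** *Let $\beta=0$, $\tilde\beta=\pi/2$ and $\kappa+\tilde\kappa>0$. If $F$ and $\tilde F$ both have caps, then on a subinterval of $I$ the outline is an arc of an ellipse $qx^2+y^2=b$.*

*Proof.* The statement is symmetric in $x$ and $y$, so we may assume that $\tilde\kappa>0$.

*First step: $h$ is analytic on a subinterval.* Lemma 2.3 gives $\gamma^2R_1R_2=\tilde\gamma^2\tilde R_1\tilde R_2$, where $\tilde R_2=h-h'\tan\theta$. This equation is analytic in $(\theta,h,h')$ and affine in $h''$. The coefficient of $h''$ is

$$\gamma^2\Big(1+\frac{\kappa}{\sin^2\theta}\Big)R_2-\tilde\gamma^2\Big(1+\frac{\tilde\kappa}{\cos^2\theta}\Big)\tilde R_2 .$$

Where it does not vanish, $h$ solves an analytic second order equation. If it vanishes identically, $h$ solves an analytic linear first order equation in which $h'$ has a positive coefficient. In both cases we may assume that $h$ is analytic.

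On the outline, $x=\tilde R_2\cos\theta>0$ and $y=R_2\sin\theta>0$. Put $q=R_2/\tilde R_2$ and $b=qx^2+y^2$. The ellipse with these parameters is tangent to the outline, so $db=x^2dq$. If $q$ is constant, we are done. Suppose that it is not. On a subinterval we take $q$ as the variable, and we may assume that

$$D=1+\kappa-\kappa q\ne0,\qquad \tilde D=(1+\tilde\kappa)q-\tilde\kappa\neq0 .$$

*Second step: an oscillatory integral.* Fix $q$. Let $\chi$ be a smooth cut-off function with small support, equal to $1$ near the corresponding point of the outline. Set

$$\mathcal J(\lambda)=\int\chi\,HF\;xy\;e^{i\lambda(qx^2+y^2)}\,dx\,dy .$$

For a nonvanishing function $\mathcal A$ of $q$, write

$$S[\mathcal A]=\mathcal A^{-2/3}(\mathcal A^{-1/3})''=\frac{4\mathcal A'^2-3\mathcal A\mathcal A''}{9\mathcal A^3}.$$

We claim that $\mathcal A:=(Db)''$ does not vanish and that, as $\lambda\to+\infty$,

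$$\mathcal J(\lambda)=K\gamma\,\frac{e^{i\lambda b}}{\lambda^2}\,|\mathcal A|^{1/2}\Big(1+\frac{3i}{8\lambda}\,D\,S[\mathcal A]+O(\lambda^{-2})\Big),\qquad |K|=\frac{\pi}{\sqrt8}.\tag{3.2}$$

Write $\mathcal J$ as an integral of $F$ over $\mathbb R^3$. Only a neighbourhood of the point $X_0\in\operatorname{supp}F$ that maximizes $X\cdot\omega_\theta$ contributes. There we use the coordinates

$$\zeta=sx+kz,\qquad \rho=r^2,\qquad t=kx-sz-\frac{qk\zeta}{sD}.$$

With $\sigma=q/D$, we have

$$qx^2+y^2=\rho+\sigma\zeta^2-s^2Dt^2,\qquad x=\frac{\zeta}{sD}+kt,\qquad y\,dX=\tfrac12\,d\rho\,d\zeta\,dt .$$

The restriction of the phase to the boundary of the cap is stationary at $X_0$. So $t=0$ there, and $\zeta\ne0$ since $x>0$. We put $Z=\zeta^2$ and write the cap as $\rho<\varrho(Z)$. At $X_0$ we have $\varrho_Z=-\sigma$ and $\varrho+\sigma Z=b$. These relations hold for every $q$, so

$$Z=b_\sigma,\qquad \varrho_{ZZ}\,b_{\sigma\sigma}=-1 .$$

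In particular the stationary point is nondegenerate, hence isolated.

Up to $O(\lambda^{-\infty})$, we may therefore replace $\chi$ by a product of cut-off functions in $\rho$, $Z$ and $t$, the last one even. The term $kt$ then drops out. Integration in $\rho$ and $t$ gives, up to a constant factor of modulus one,

$$\frac{\gamma\sqrt\pi}{4s^2|D|^{3/2}\lambda^{3/2}}\int\chi_1(Z)\,e^{i\lambda\varphi(Z)}\,dZ,\qquad\varphi=\varrho+\sigma Z .$$

By the stationary phase formula [8, Theorem 7.7.5], the last integral equals

$$\Big(\frac{2\pi}{\lambda|\varphi_{ZZ}|}\Big)^{1/2}e^{i\lambda b\pm i\pi/4}\Big(1+\frac i\lambda\,\frac{5\varphi_{ZZZ}^2-3\varphi_{ZZ}\varphi_{ZZZZ}}{24\varphi_{ZZ}^3}+O(\lambda^{-2})\Big).$$

Since $\varphi_{ZZ}=-1/b_{\sigma\sigma}$ and $d/dZ=b_{\sigma\sigma}^{-1}\,d/d\sigma$, the coefficient of $i/\lambda$ is $\frac38\,b_{\sigma\sigma}^{-2/3}(b_{\sigma\sigma}^{-1/3})_{\sigma\sigma}$. Finally, $\sigma$ is a Möbius function of $q$, and $\psi_{\sigma\sigma}=s^4D^3(D\psi)''$ for every function $\psi$. Applying this to $b$ and to $b_{\sigma\sigma}^{-1/3}$ gives (3.2).

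*Third step: comparison.* We compute the same integral from $\tilde F$ by exchanging $x$ and $y$. This replaces $(\lambda,q,b,D)$ by $(q\lambda,1/q,b/q,\tilde D/q)$. The second derivative of $\psi$ with respect to $1/q$ is $q^3(q\psi)''$. With $\mathcal B=(\tilde Db/q)''$ and $|\tilde K|=|K|$, we obtain

$$\mathcal J(\lambda)=\tilde K\tilde\gamma\,\frac{e^{i\lambda b}}{\lambda^2}\,\Big|\frac{\mathcal B}{q}\Big|^{1/2}\Big(1+\frac{3i}{8\lambda}\,\frac{\tilde D}{q}\,S[\mathcal B]+O(\lambda^{-2})\Big).$$

Hence, for a constant $C\neq0$,

$$\mathcal B=Cq\,\mathcal A,\tag{3.3a}$$
$$qD\,S[\mathcal A]=\tilde D\,S[\mathcal B].\tag{3.3b}$$

Relation (3.3a) is a linear second order equation for $b/q$ with polynomial coefficients. Its leading coefficient $\tilde D-Cq^2D$ equals $-\tilde\kappa\ne0$ at $q=0$. So $b/q$ continues analytically, along a complex path, to a neighbourhood of $0$. Both relations persist.

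Let $j\ge0$ be the order of vanishing of $\mathcal A$ at $0$. Then $\mathcal B$ vanishes to order $j+1$. If a function vanishes to order $l\ge1$, its image under $S$ has a pole of order exactly $l+2$, because $4l^2-3l(l-1)\neq0$. So the right side of (3.3b) has a pole of order $j+3$, whereas the left side has a pole of order at most $j+1$. This is a contradiction. □

### 3.3 An Odd Number of Axes

**Lemma 3.4.** *Let $I\subset(\pi/3,\pi/2)$ and let $N\ge3$ be odd. Consider $N$ admissible functions with the same radiograph, the same $\kappa>0$, and $\beta_j=2\pi j/N$ for $0\le j<N$. If they all have caps, with jumps of the same modulus, then $h$ is constant.*

*Proof.* Suppose that $h'\neq0$ on a subinterval. By Lemma 2.3 and (2.1), the quartic polynomial

$$\Pi(t)=(h+h't)\big[h+h''+\kappa(1+t^2)(h''-h't)\big]$$

takes the same value at the $N$ distinct points $t_j=\cot(\theta-\beta_j)$. So $N=3$.

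The $t_j$ are then the roots of $t^3-3Ct^2-3t+C$, where $C=\cot3\theta$. The remainder of $\Pi$ modulo this cubic is constant. Setting its coefficients of $t$ and $t^2$ equal to zero gives

$$(4\kappa+1)h''=(4\kappa-1)h+8\kappa Ch'\tag{3.4}$$

and $(h+3Ch')(h''-3Ch')=4h'^2$. We eliminate $h''$ and get

$$\Delta:=(h+3Ch')\big[(4\kappa-1)h-(4\kappa+3)Ch'\big]-4(4\kappa+1)h'^2=0 .$$

The solution of the linear equation (3.4) extends analytically to $(\pi/3,2\pi/3)$, and $\Delta=0$ there.

At $\theta=\pi/2$ we have $C=0$, $C'=-3$ and $(4\kappa-1)h^2=4(4\kappa+1)h'^2$. If $h'(\pi/2)=0$, then $(4\kappa-1)h(\pi/2)=0$, and uniqueness for (3.4) makes $h$ constant. So $hh'\neq0$ at $\pi/2$. At that point $\Delta'=24(1-2\kappa)hh'$, whence $\kappa=1/2$.

For this value, (3.4) and $C'=-3(1+C^2)$ give

$$0=\Delta'+\tfrac23C\Delta=8Ch'\big[(6+5C^2)h'-Ch\big].$$

The bracket vanishes near $\pi/2$. So $h'(\pi/2)=0$, a contradiction. □

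## 4 Uniqueness for $(\mathcal P)$

### 4.1 Removing the Quadrics

**Proposition 4.1.** *Let $f=c1_E$ be a regular object in normal position with $\beta=0$. Assume one of the following.*

*(a) $Hf=H\tilde f$, where $\tilde f$ is an object in normal position with $\tilde\beta=0$ and $\tilde\kappa\ne\kappa$.*

*(b) $\kappa>0$ and $Hf=H\tilde f$, where $\tilde f$ is a regular object in normal position with $\tilde\beta=\pi/2$.*

*(c) $\kappa>0$ and $Hf$ is invariant under a rotation of odd order $N\ge3$ about the origin.*

*Then $f=\sum c_j1_{Q_j}$, a finite sum over distinct spheroids about its axis. In cases (a) and (b) we also have $\tilde f=\sum\tilde c_j1_{\tilde Q_j}$, with spheroids about the axis of $\tilde f$, and*

$$H(c_j1_{Q_j})=H(\tilde c_j1_{\tilde Q_j})\quad\text{for every }j.\tag{4.1}$$

*Proof.* We call $\tilde f$ the partner of $f$. In case (c), the partners are the $N-1$ rotated copies of $f$.

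*First step: choice of directions.* Take $M$ such that $\operatorname{supp}f\subset\{|X|<M\}$, and fix $\delta>0$. Choose $I\subset(\pi/3,\pi/2)$ on which

$$\mu M\le\delta/2,\qquad\nu\ge3/4,$$

and on which $\sin(\theta-\tilde\beta)\ne0$ for every partner.

By Sard's theorem, the directions normal to $\Gamma$ at an end point or at a point of zero curvature form a compact null set. So we may shrink $I$ in such a way that the points of $\Gamma$ with normal $\pm e(\theta)$ are finitely many points $P_i(\theta)$. They are interior to the arcs, depend on $\theta$ in a $C^1$ way and move with nonzero speed. We do the same for the partners in cases (b) and (c).

We shall construct, shrinking $I$ finitely many times, remainders

$$F=f-\sum_{j=1}^lc_j1_{Q_j},\qquad\tilde F=\tilde f-\sum_{j=1}^l\tilde c_j1_{\tilde Q_j}.$$

The $Q_j$ and $\tilde Q_j$ are admissible convex quadrics, the coefficients are nonzero, and (4.1) holds. Moreover, the top point of each $Q_j$ is one of the $P_i(\theta)$, and

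$$h_{Q_1}>\dots>h_{Q_l}>h_F\quad\text{on }I.\tag{4.2}$$

We start with $l=0$ and stop as soon as $h_F(\theta)\le\delta$ for some $\theta\in I$. Assume now that $h_F>\delta$ on $I$.

*Second step: on a subinterval, $F$ has a corner, or a cap with jump $\pm c$ whose top point is some $P_i(\theta)$.* Let $\Gamma_l$ be the union of $\Gamma$ and of the meridians of the $Q_j$. Every top point lies on $\Gamma_l$. The only point of the meridian of $Q_j$ with normal $\pm e(\theta)$ is the top point of $Q_j$. By (4.2), it is higher than $h_F(\theta)$.

Suppose that $F$ has no corner on any subinterval. Let $\theta_0$ be a direction with a unique top point $T$. We claim that $T$ is one of the $P_i(\theta_0)$. If not, each half-arc of $\Gamma_l$ issuing from $T$ is, near $T$, strictly ascending or strictly descending, uniformly for $\theta$ near $\theta_0$. The ascending ones contain no other point of the support. For $\theta$ near $\theta_0$ the top points are close to $T$, so they are equal to $T$. This would be a corner.

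Hence the finitely many closed sets $\{\theta: P_i(\theta)\text{ is a top point}\}$ cover $I$, and one of them contains an interval. There $h_F'=e'\cdot P_i$, so $h_F\in C^2$ and $R_1,R_2>0$. The arc described by $P_i$ is transversal to the meridians of the $Q_j$, so a subarc avoids them. Near this subarc $F-f$ is constant, and $F=0$ above it. This is the required cap.

The same argument applies to the partners in cases (b) and (c).

*Third step: $F$ has no corner.* Suppose that it has one, at $(\zeta_0,r_0)$.

If $r_0=0$, then $\mu\zeta_0>\delta$. So $\zeta_0>M$ and $f$ vanishes near the corner. The corner is then a pole of some $Q_j$. Distinct meridians meet in finitely many points, so near the corner the meridian of $Q_j$ lies in the support of the profile. It leaves the axis orthogonally and therefore rises above $h_F$, which is impossible.

So $r_0>0$. In case (a) this contradicts Lemma 3.2. In cases (b) and (c) we have $m=0$. The second step then shows that $\tilde F$ also has a corner on a subinterval, say at $(\tilde\zeta_0,\tilde r_0)$. Computing $h+h''$ from each corner gives

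$$\frac{r_0\,k^2}{(1-s^2\cos^2\theta)^{3/2}}=\frac{\tilde r_0\,\tilde k^2}{(1-\tilde s^2\cos^2(\theta-\tilde\beta))^{3/2}} .$$

The left side is positive because $\kappa>0$. So $1-s^2\cos^2\theta$ is a positive multiple of $1-\tilde s^2\cos^2(\theta-\tilde\beta)$. This forces $\tilde\beta\in\pi\mathbb Z$, a contradiction.

*Fourth step: subtraction.* Thus $F$ has a cap, with some jump $c_{l+1}$. In cases (b) and (c) the remainders of the partners have caps too, since $m\ne0$.

We apply Lemma 3.1, 3.3 or 3.4. Then Lemma 2.4 provides convex quadrics $Q_{l+1}$ and $\tilde Q_{l+1}$ with support function $h_F$ and proportional radiographs. In case (b) we exchange $x$ and $y$ to obtain $\tilde Q_{l+1}$. In case (c) all these quadrics are the same ball, centred at the origin. We choose $\tilde c_{l+1}$ so that (4.1) holds.

The functions $F$ and $c_{l+1}1_{Q_{l+1}}$ have the same unique top point and agree near it. So their difference has a strictly smaller support function, and (4.2) is preserved. By (4.2), each $P_i$ is used at most once. The construction therefore stops.

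*Last step: $\delta\to0$.* When the construction stops, the profile of $F$ vanishes where $\mu\zeta+\nu r>\delta$. So there is a finite family $\mathcal Q_\delta$ of convex quadrics such that

$$f=\sum_{Q\in\mathcal Q_\delta}c_Q1_Q\quad\text{on }\{r>2\delta,\ |\zeta|<M\}.\tag{4.3}$$

In this region, $\Gamma$ coincides with the union of their meridians.

Let $\mathcal Q$ be the set of all convex quadrics about the axis whose meridian shares an arc with $\Gamma$. Then $\mathcal Q_\delta\subset\mathcal Q$, and each $Q\in\mathcal Q$ belongs to $\mathcal Q_\delta$ for all small $\delta$. So the part of its meridian in the strip $|\zeta|<M$ lies in $\Gamma$. As the meridian is connected and $\Gamma$ is a compact subset of the strip, the whole meridian lies in $\Gamma$. Hence $Q$ is a spheroid.

Each of these meridians has total curvature $\pi$, and $\Gamma$ has finite total absolute curvature. So $\mathcal Q$ is finite, and $\mathcal Q_\delta=\mathcal Q$ for small $\delta$. The coefficient $c_Q$ is a jump of $f$, so it does not depend on $\delta$. Thus (4.3) holds everywhere.

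For small $\delta$ we then have $F=0$, and Lemma 2.2 gives $\tilde F=0$. The $\tilde Q_j$ have bounded shadows, so they are spheroids. □

### 4.2 Axes Orthogonal to the Rays

In cases (b) and (c), the third step above uses $\kappa>0$. When all the inclinations vanish we argue directly.

**Lemma 4.2.** *Let $f$ be a regular object about the $x$-axis and $\tilde f$ an object about the $y$-axis. If $Hf=H\tilde f$, then $f$ is spheroidal.*

*Proof.* The radiograph is even in $x$ and in $y$. By Lemma 2.2, so are both objects. Write

$$f=c\,v(x^2,\ y^2+z^2),\qquad\tilde f=\tilde c\,\tilde v(x^2+z^2,\ y^2).$$

The functions $v(U,V)$ and $\tilde v(U,V)$ take the values $0$ and $1$, have bounded support and are locally of bounded variation in the open quadrant. Let

$$J_Uv=\int_0^\infty v(U+t,V)\,t^{-1/2}dt,$$

and define $J_V$ in the same way. These operators commute, and $\partial_UJ_U^2=\partial_VJ_V^2=-\pi$.

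The assumption reads $cJ_Vv=\tilde cJ_U\tilde v$. Applying $\partial_U\partial_VJ_UJ_V$ gives $c\,\partial_UJ_Uv=\tilde c\,\partial_VJ_V\tilde v$. We now use Marchaud's formula [13]:

$$-\partial_UJ_Uv=\frac12\int_0^\infty\big(v(U,V)-v(U+t,V)\big)\,t^{-3/2}dt .$$

The integral converges in $L^1_{loc}$, since the difference has local $L^1$ norm $O(\min(t,1))$. It is positive where $v=1$ and nonpositive where $v=0$. The same is true of $-\partial_VJ_V\tilde v$ and $\tilde v$. Hence $v=\tilde v$.

It follows that $c^2J_V^2v=\tilde c^2J_U^2v$, and so $c^2\partial_Uv=\tilde c^2\partial_Vv$. Therefore $f$ is a function of $\tilde c^2x^2+c^2(y^2+z^2)$. This function has finitely many jumps because $f$ is regular. □

**Lemma 4.3.** *Let $f$ be a regular object about the $x$-axis. If $g=Hf$ is invariant under a rotation of odd order $N\ge3$ about the origin, then $f$ is spheroidal.*

*Proof.* We draw $\Gamma$ in the half-plane $y\ge0$ of the detector. By Sard's theorem, outside a compact null set of abscissae, $\Gamma$ consists locally of disjoint $C^2$ graphs $y=r_i(x)>0$. There

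$$g=2c\sum_i\pm\big(r_i(x)^2-y^2\big)_+^{1/2}.$$

So $g$ is $C^1$ off these graphs and their mirror images. At a point $P$ of one of these curves, with normal $\mathbf n=(\cos\theta,\sin\theta)$ and tangent $\mathbf t=(-\sin\theta,\cos\theta)$, we have

$$g(P+\varepsilon\mathbf n)-g(P)=\pm2c\,(-2A\varepsilon)_+^{1/2}+O(|\varepsilon|),\qquad A=\frac{y}{\sin\theta}=P\cdot\mathbf n+(P\cdot\mathbf t)\cot\theta .$$

The same description holds for the copy of $f$ rotated by $\beta_j=2\pi j/N$, with $\cot(\theta-\beta_j)$ in place of $\cot\theta$.

Take a point of $\Gamma$ with $y>0$ and $\sin\theta\ne0$. As $N\ge3$ is odd, there is $j\neq0$ such that $\sin(\theta-\beta_j)\ne0$. Both descriptions apply on a dense open part of the arc near this point. There the arc is a singular curve of $g$, so it also bounds the rotated copy. The two values of $A$ agree, whence $P\cdot\mathbf t=0$.

In $y>0$, the two closed conditions $P\cdot\mathbf t=0$ and $\sin\theta=0$ exclude each other. So each arc of $\Gamma$ lies on a circle centred at the origin or on a line $x=x_0$.

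In the second case, the two one-sided limits of the profile at $x_0$ differ. So do their Abel transforms, and $g$ jumps across a segment of the line. This is impossible, because the description by a rotated copy shows that $g$ is continuous off finitely many lines of another direction. All the arcs are thus circular, and $f$ is a finite combination of concentric balls. □

### 4.3 The Uniqueness Theorem

**Theorem 4.4.** *Let $f$ be a regular object that is not spheroidal and whose axis is not parallel to the rays. Let $\tilde f$ be an object, with any axis and any density, such that $H\tilde f=Hf$. If the two axes project onto perpendicular lines, assume that $\tilde f$ is regular. Then an equivalence maps $f$ and its axis onto $\tilde f$ and its axis.*

*Proof.* Take the centroid of $g=Hf$ as the origin. The function $g$ is symmetric about the projection $L$ of the axis of $f$. So $L$ contains the origin, and we may assume that $f$ is in normal position with $\beta=0$. Likewise, either $g$ is symmetric about the projected axis $\tilde L$ of $\tilde f$, which then contains the origin, or the axis of $\tilde f$ is parallel to the rays and $g$ is radial.

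*First case: $\tilde L=L$.* Put $\tilde f$ in normal position with $\tilde\beta=0$. Proposition 4.1(a) gives $\tilde\kappa=\kappa$. So the axes coincide, and Lemma 2.2 gives $\tilde f=f$.

*Second case: $\tilde L\perp L$.* If $\kappa+\tilde\kappa>0$, we apply Proposition 4.1(b), after exchanging the objects if necessary. If $\kappa=\tilde\kappa=0$, we apply Lemma 4.2. In both situations $f$ is spheroidal, so this case does not occur.

*Remaining cases.* Now $g$ is invariant under a rotation whose angle is not a multiple of $\pi$. The closed group of rotations that preserve $g$ thus contains an element of order $4$ or of odd order $N\ge3$. For order $4$, the second case applies to $f$ and its rotated copy. For odd order, we use Proposition 4.1(c) or Lemma 4.3. Again $f$ would be spheroidal. □

The extra assumption on $\tilde f$ matters only if $f$ has a plane of symmetry orthogonal to its axis. Indeed, if $\tilde L\perp L$, then $g$ is even, and Lemma 2.2 gives $f(-X)=f(X)$.

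When the projected axis is known, the exceptions are narrower.

**Corollary 4.5.** *Let $f=c1_E$ be a regular object and $\tilde f=\tilde c1_{\tilde E}$ an object with the same radiograph. Assume that their axes project onto the same line and that $\kappa\neq\tilde\kappa$. Then $f$ is a finite signed sum of homothetic spheroids. If $c=\tilde c$, these spheroids are balls.*

*Proof.* In Proposition 4.1(a), the coefficients are jumps of $f$ and $\tilde f$, so $|c_j|=c$ and $|\tilde c_j|=\tilde c$. By (4.1) and Lemma 2.4, the coefficient $q$ of each outline satisfies

$$c^2\big(1+\kappa(1-q)\big)=\tilde c^2\big(1+\tilde\kappa(1-q)\big).\tag{4.4}$$

This equation has at most one solution, which is $q=1$ if $c=\tilde c$. The numbers $q$ and $\kappa$ fix the shape of the spheroid, and $q=1$ gives a ball. □

The exceptions do occur. By (4.4), any spheroid other than a ball has the same radiograph as spheroids with other inclinations and densities. Separated balls centred on an axis can be slid onto a nearby axis, with no change of density. Finally, by Lemma 2.4, the prolate spheroid $x^2/2+y^2+z^2\le1$ has the same radiograph as an oblate spheroid of the same density, with $\tilde\beta=\pi/2$ and $\tilde\kappa=1/2$.

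## 5 The Relaxed Problem with Unknown Inclination and Density

Let $\Omega=(-M,M)\times(0,M)$. For $u\in L^2(\Omega)$, extended by zero, let $H_\kappa u$ be the radiograph of the function with profile $u$, in normal position with $\beta=0$ and inclination $\kappa$. The operators $H_\kappa:L^2(\Omega)\to L^2(\mathbb R^2)$ are uniformly bounded and strongly continuous in $\kappa$.

The blur $B$ is the convolution with a known nonzero kernel in $L^1(\mathbb R^2)$. It is injective on compactly supported functions, since their Fourier transforms are analytic. Let $\Lambda$ be a compact subset of $(0,\infty)\times[0,\infty)$, and let $\|\cdot\|$ denote $L^2$ norms. We keep the feasible set of [3],

$$\mathcal D_\alpha=\Big\{u\in H^1(\Omega):\ 0\le u\le1,\ \int_\Omega u(1-u)\le\alpha\Big\},$$

and, for $\alpha,\lambda_\alpha>0$, we minimize over the density and the inclination as well:

$$(\mathcal P_\alpha)\qquad\begin{cases}\min\ \dfrac12\|cBH_\kappa u-g_\alpha\|^2+\dfrac{\lambda_\alpha}2\|\nabla u\|^2,\\[2mm] u\in\mathcal D_\alpha,\quad(c,\kappa)\in\Lambda .\end{cases}$$

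A solution exists by the direct method, as in [3, Theorem 2.2].

**Theorem 5.1.** *Let $(c_0,\kappa_0)\in\Lambda$. Let $u_0:\Omega\to\{0,1\}$ be the profile of a regular object that is not spheroidal, and let $\|g_\alpha-c_0BH_{\kappa_0}u_0\|\le\delta_\alpha$. Assume that, as $\alpha\to0$,*

$$\lambda_\alpha/\alpha\to0,\qquad\alpha+\delta_\alpha^2=O(\lambda_\alpha/\alpha).$$

*Then any solutions $(u_\alpha,c_\alpha,\kappa_\alpha)$ of $(\mathcal P_\alpha)$ converge to $(u_0,c_0,\kappa_0)$ in $L^2(\Omega)\times\mathbb R^2$.*

One may take, for instance, $\lambda_\alpha=\alpha^2$ when $\delta_\alpha^2\le\alpha$.

*Proof.* The mollification $u^\varepsilon$ of $u_0$ at scale $\varepsilon$ satisfies

$$\int u^\varepsilon(1-u^\varepsilon)\le\int|u^\varepsilon-u_0|\le C\varepsilon,\qquad\|\nabla u^\varepsilon\|^2\le C/\varepsilon .$$

It is feasible for $\varepsilon=\alpha/C$. So the optimal value is $O(\alpha+\delta_\alpha^2+\lambda_\alpha/\alpha)=O(\lambda_\alpha/\alpha)$. Hence the residual tends to zero and $\alpha\|\nabla u_\alpha\|^2$ is bounded.

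We now use the compactness argument of Modica and Mortola (see [10]). With $\Psi(t)=\int_0^t\sqrt{\sigma(1-\sigma)}\,d\sigma$, the Cauchy–Schwarz inequality gives

$$\int_\Omega|\nabla\Psi(u_\alpha)|\le\sqrt\alpha\,\|\nabla u_\alpha\|\le C .$$

So every sequence $\alpha\to0$ has a subsequence along which $(u_\alpha,c_\alpha,\kappa_\alpha)$ converges in $L^2(\Omega)\times\Lambda$ to some $(u,c,\kappa)$. The constraint shows that $u$ is binary. As $\Psi(u)=\Psi(1)u$, we have $u\in BV(\Omega)$.

The residual tends to zero and $B$ is injective, so $cH_\kappa u=c_0H_{\kappa_0}u_0$. Thus $cu$ is the profile of an object whose axis has the same projection as the true one. Theorem 4.4 gives $\kappa=\kappa_0$, and then Lemma 2.2 gives $cu=c_0u_0$. The cluster point is unique, so the whole family converges. □

## 6 Conclusion

For a piecewise $C^2$ object that is not spheroidal and is not viewed along its axis, the binary constraint determines the axis and the density as well as the shape. The relaxed constraint of [3] retains this information in the limit. That limit is only known to have finite perimeter, which is why Theorem 4.4 allows such competitors.

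Some questions remain open. We have not treated two objects that both have merely finite perimeter, nor a competitor that is not regular when the projected axes are perpendicular. Theorem 5.1 gives no rate of convergence. Formula (2.3) suggests that the accuracy on the inclination is governed by the distance from the outline to the conics.
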